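# UNDECIDABILITY OF NORM-INDEPENDENT COINCIDENCES IN MULTIFACILITY LOCATION WITH POSITIVE AND NEGATIVE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coincidence test uses the weights of a minisum multifacility location problem to find facilities that may be merged. We ask whether such a test can be complete when weights of both signs occur. For the coincidences common to all metric spaces, a complete test exists and the decision problem is NP-complete. For the coincidences common to all norms on $\mathbb R^N$, with $N\ge 17$ fixed, no algorithm finds them all while proposing only valid mergers. This holds even for problems with two existing facilities that have an optimal solution for every norm. Moreover, in some fixed dimension and on a fixed graph, a coincidence can be lost at a noncomputable point of a line segment of weights.

**Key words.** facility location, coincidence conditions, dimension reduction, negative weights, normed spaces, undecidability

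**AMS subject classifications.** 90B85, 90C60, 03D35, 46B20

Fliege [7] gave a polynomial time coincidence test for positive and negative weights which is independent of the distance function. It improves on its predecessors, but still misses coincidences [7, Example 4.1]. We ask whether any test can find them all. The answer is yes if the coincidences must be valid for all metrics (Theorem 2.1), and no if they need only be valid for all norms on $\mathbb R^N$, $N\ge17$ (Theorem 5.4). The proof also shows that implication between linear distance inequalities is undecidable over normed spaces (Theorem 5.6).

## 1. Preliminaries

We write $e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_q:=e_1+\dots+e_q$.

**1.1. The Problem.** A *network* consists of a finite set $F$, partitioned into existing facilities $A$ and new facilities $V$, and of rational weights $\omega_{fg}$ on the unordered pairs of $F$. An *instance* specifies in addition a metric space $(X,d)$ and locations $x_a\in X$ for $a\in A$. The task is to choose the locations $x_v$, $v\in V$, so as to minimize

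$$\Psi(x)=\sum_{\{f,g\}}\omega_{fg}\,d(x_f,x_g).$$

Any rational linear combination of distances defines a network. We often use the nonnegative combination

$$[f,g,h]:=d(x_f,x_g)+d(x_g,x_h)-d(x_f,x_h).$$

A network is *coercive* if, for some $\kappa>0$, every family $(x_f)_{f\in F}$ in every metric space satisfies $\Psi(x)\ge\kappa\max_{f,g}d(x_f,x_g)$. Every instance of a coercive network in a finite-dimensional normed space has an optimal solution.

**1.2. Coincidence Tests.** Fix a class of spaces, and consider all instances of a network in these spaces.

**Definition 1.1.** A pair $s\in V$, $t\in F$ is *necessary* if every optimal solution of every instance has $x_s=x_t$. It is *safe* if every instance with an optimal solution has one with $x_s=x_t$. A *complete test* is an algorithm that stops on every network and pair, accepts all necessary pairs, and accepts only safe pairs.

Necessary pairs are safe, so a decision procedure for either property is a complete test.

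## 2. Arbitrary Metrics

In the class of all metric spaces, a counterexample can be restricted to the finitely many points that it occupies.

**Theorem 2.1.** *For the class of all metric spaces and weights of arbitrary sign, deciding whether a pair is necessary and deciding whether it is safe are both NP-complete.*

*Proof.* For a pseudometric $d$ on $F$ and a map $\varphi:F\to F$ fixing $A$ pointwise, put $\Psi_d(\varphi):=\sum\omega_{fg}d(\varphi(f),\varphi(g))$. By restricting to occupied points and rescaling, we obtain two criteria.

* The pair is not necessary if and only if some $d$ satisfies $d(s,t)\ge1$ and $\Psi_d(\mathrm{id})\le\Psi_d(\varphi)$ for all $\varphi$.
* The pair is not safe if and only if some $d$ satisfies $\Psi_d(\mathrm{id})+1\le\Psi_d(\varphi)$ for all $\varphi$ with $\varphi(s)=\varphi(t)$.

Both are linear systems in $\binom{|F|}2$ unknowns. By Helly's theorem, infeasibility is witnessed by at most $\binom{|F|}2+1$ of the inequalities. Hence both problems are in NP.

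It is NP-complete to decide whether a finite set can be 2-coloured so that none of a given list of triples is monochromatic [8, Problem SP4]. Take existing facilities $a,t$, a new facility $s$, and new facilities $q,\bar q$ for each element $q$. Let

$$\Psi:=d(x_s,x_t)+\sum_q\big([q,a,\bar q]+[q,s,\bar q]\big)+\sum_{\text{triples }(p,q,r)}[p,\bar q,r].$$

If a colouring exists, put $x_s=x_t$, and put $q,\bar q$ at $x_a,x_t$ in the order given by the colour of $q$. Then $\Psi=0$, so the pair $s,t$ is necessary.

Otherwise, let $X=\{x_a,x_t\}$ with distance 1. Placing all new facilities at $x_a$ costs 1. If $x_s=x_t$, some bracket is positive and hence equals 2. So the pair is not safe. □

A norm cannot be restricted in this way, since a facility can also move to any linear combination of occupied points. We use these points to represent the states of a dynamic program.

## 3. Control Systems

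Let $\Delta$ be the simplex of probability vectors in $\mathbb R^n$, $n\ge3$. A *control system* consists of a finite alphabet $K$ and, for each $k\in K$, a rational column-stochastic $n\times n$ matrix $T_k$ and a rational row vector $r_k\in[-\frac12,\frac12]^n$. For an infinite word $w=k_0k_1\dots$ and $z\in\Delta$, put

$$c^w:=\sum_{j\ge0}2^{-j}r_{k_j}T_{k_{j-1}}\cdots T_{k_0}\in[-1,1]^n,\qquad v(z):=\sup_w c^wz .$$

The function $v$ is continuous and satisfies

$$v(z)=\max_{k}\big(r_kz+\tfrac12v(T_kz)\big).\tag{3.1}$$

The *value* of the system is $\nu:=v(e_1)$.

**Lemma 3.1.** *Let rational $m\times m$ matrices $B_k$, rows $\varrho_k$ and columns $y_k$ be given, all entries of the $B_k$ having modulus at most $1/(4m(m+1))$. One can compute a control system with $n=m+2$ whose value is a positive multiple of*

$$\sup_w\sum_{j\ge1}\varrho_{k_j}B_{k_{j-1}}\cdots B_{k_1}y_{k_0}.\tag{3.2}$$

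*Proof.* Use a start state, listed first, and $m+1$ further states. For a distribution $z$ on the latter and for $y\in\mathbb R^m$, put

$$Yz:=(z_q-z_{m+1})_{q\le m},\qquad J(y):=(y,0)+\frac{1-\sum_q y_q}{m+1}\mathbf 1 .$$

Then $YJ(y)=y$, and $J(y)$ is a distribution if $\|y\|_\infty\le1/(2m+2)$. Thus the affine map $z\mapsto J(2B_kYz)$ is given by a stochastic matrix.

Extend it to $T_k$ by sending the start state to $J(\kappa y_k)$. Let $r_k$ be 0 on the start state and $\kappa\varrho_kY$ on the others. For small rational $\kappa>0$ this is a control system, and its value is $\kappa^2/2$ times (3.2). □

An instance of Post's correspondence problem is a finite list of pairs of nonempty words over $\{1,2\}$. A *solution* is a nonempty sequence of pairs whose two concatenations agree. Under many-one reductions, the existence of a finite solution is $\Sigma^0_1$-complete [10], and the existence of an infinite solution is $\Pi^0_1$-complete [5].

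**Lemma 3.2.** *Let $S_+,S_-\subset\mathbb N$ be disjoint and recursively enumerable. From $i\in\mathbb N$ one can compute a control system with $n=13$ whose value is positive if $i\in S_+$, negative if $i\in S_-$, and zero otherwise.*

*Proof.* First compute an instance that has a finite solution exactly if $i\in S_+$. Read the two concatenations as decimal integers $I,I'$. Appending pair $k$ acts affinely on $(I,I')$, hence linearly on the six monomials of degree at most 2. Let $B_k$ be a positive multiple of this linear map with entries of modulus at most $10^{-3}$. Let $y_k$ be the monomial vector of pair $k$, and let $\varrho_k=0$. Add a stop letter with $B=0$, $y=0$, and with $\varrho$ representing $1-2(I-I')^2$. The supremum (3.2) is positive if $i\in S_+$ and zero otherwise.

Next compute an instance that has an infinite solution exactly if $i\notin S_-$. Read the concatenations as fractions in base 1000. Let $D$ be their difference, and let $p,q$ be the place values of their last digits. Initially $D=0$ and $p=q=1$. Appending a pair has the form

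$$(D,p,q)\mapsto(D+\alpha p-\beta q,\ \mu p,\ \mu'q),\qquad 0<\alpha,\beta<1,\quad 0<\mu,\mu'\le10^{-3}.$$

It acts on $(Dp,Dq,p^2,pq,q^2)$ by a matrix $B_k$ with entries of modulus at most $10^{-3}$. The decrease of $D^2$ in this step is a linear function $\varrho_k$ of the same vector. With all $y_k=(0,0,1,1,1)$, the series in (3.2) telescopes to $-\lim D^2$. The supremum is attained by compactness, and expansions with digits 1 and 2 are unique. Hence (3.2) is negative if $i\in S_-$ and zero otherwise.

Using pairs of letters and block diagonal matrices adds the two suprema. Now apply Lemma 3.1 with $m=11$. □

## 4. Frames

We now force a set of facilities to look like a piece of the integer lattice under the maximum norm. Let $N\ge4$, let $R\ge6$ be even, and put $\rho(p,q):=\|p-q\|_\infty$. Define

$$P:=\{p\in\mathbb Z^N:\|p\|_1\le R\},\qquad P_0:=\{p\in \mathbb Z^N:\|p\|_1\le R-3\}\cup\{\pm Re_i: 1\le i\le N\}.$$

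A pair $p,q$ is *regular* if $\|p-q\|_1\le(N-1)\rho(p,q)$. This holds whenever $p-q$ has a zero entry. For $p\in P$, the pairs $p,\pm Re_i$ are regular as well, and $\rho(p,\pm Re_i)=R\mp p_i$.

A triple $(p,q,r)$ in $P$ is *tight* if its three pairs are regular and $\rho(p,q)+\rho(q,r)=\rho(p,r)$. A *frame* is any family $(x_p)_{p\in P}$ in a metric space. Its *scale* and *defect* are

$$\lambda:=d(x_0,x_{e_1}),\qquad \sigma:=\sum_{(p,q,r)\text{ tight}}[p,q,r].$$

In this section, the constants implied by $O(\cdot)$ are computable from $N$ and $R$.

**Lemma 4.1.** *Every frame satisfies $d(x_p,x_q)=\lambda\rho(p,q)+O(\sigma)$ for all regular pairs in $P_0$, and has diameter $O(\lambda+\sigma)$.*

*Proof.* Let $d$ be any symmetric real function on the regular pairs of $P$ whose brackets vanish on all tight triples, and put $\lambda=d(0,e_1)$. We show that $d=\lambda\rho$ on the regular pairs of $P_0$. By linear algebra, each form $d(p,q)-\rho(p,q)d(0,e_1)$ is then a rational combination of these brackets. In a frame every bracket lies in $[0,\sigma]$, so the first claim follows. The second follows from the tight triples $(Re_1,p,-Re_1)$.

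Put $u_i(p):=d(p,-Re_i)-d(0,-Re_i)-\lambda p_i$. If $p,q$ is regular and $p_i-q_i=\rho(p,q)$, then $(p,q,-Re_i)$ is tight, so

$$d(p,q)-\lambda\rho(p,q)=u_i(p)-u_i(q).\tag{4.1}$$

Thus it suffices to show that all $u_i$ vanish on $P_0$. By (4.1) we have the following rule for regular pairs and $\alpha=\pm1$:

> If $p_i-q_i=\alpha(p_j-q_j)=\pm\rho(p,q)$, then $u_i-\alpha u_j$ takes the same value at $p$ and $q$.

Let $i,j,l$ be distinct. Suppose that $p$ and $p+e_l$ lie in the $\ell_1$-ball of radius $R-2$. Compare both with $p+e_i+\alpha e_j$, for both signs $\alpha$. The rule gives $u_i(p)=u_i(p+e_l)$. So on this ball $u_i(p)$ depends only on $p_i$.

For $3-R\le a\le R-4$, compare $ae_i$ with $(a+1)e_i+e_j$. This gives $u_i((a+1)e_i)-u_i(ae_i)=u_j(e_j)$. Taking $a=0$ shows that all $u_j(e_j)$ equal $u_1(e_1)$, which is 0 by (4.1). Hence all $u_i$ vanish on the ball of radius $R-3$.

Finally let $h=R/2\le R-3$. Comparing $\pm he_i\pm he_j$ with both $he_l$ and $-he_l$ shows that $u_i$ and $u_j$ vanish at these four points. Comparing $Re_i$ with both points $he_i\pm he_j$ then gives $u_i(Re_i)=u_j(Re_i)=0$. The same argument applies to $-Re_i$. □

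A *model norm* is a norm on $\mathbb R^N$ that is invariant under signed permutations of the coordinates and satisfies

$$\|y\|_\infty\le\|y\|\le\max\{\|y\|_\infty,\ \|y\|_1/(N-1)\}.$$

It agrees with $\rho$ on regular pairs. Therefore the *standard frame* $x_p=p$ has $\lambda=1$ and $\sigma=0$. Conversely, frames of small defect are nearly standard.

**Lemma 4.2.** *Let $R\ge N+3$. For every model norm and every frame in $\mathbb R^N$, there is a signed permutation matrix $Q$ with*

$$\|x_p-x_0-\lambda Qp\|=O(\sigma)\qquad(p\in P_0).$$

*The constant does not depend on the model norm.*

*Proof.* Let $\delta>0$ be a small constant. If $\sigma\ge\delta\lambda$, the diameter bound gives the claim. We may therefore assume $x_0=0$, $\lambda=1$ and $\sigma<\delta$.

Choose a functional $\phi_i$ of norm one with $\phi_i(x_{Re_i}-x_{-Re_i})=\|x_{Re_i}-x_{-Re_i}\|=2R+O(\sigma)$. For $p\in P_0$, Lemma 4.1 gives

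$$\phi_i(x_{Re_i}-x_p)\le R-p_i+O(\sigma),\qquad \phi_i(x_p-x_{-Re_i})\le R+p_i+O(\sigma).$$

The left sides add up to $2R+O(\sigma)$, so both are equalities up to $O(\sigma)$. Subtracting the case $p=0$ yields $Hx_p=p+O(\sigma)$, where $H$ is the matrix with rows $\phi_i$.

In particular, the bounded matrix $H'$ with columns $x_{e_j}$ satisfies $HH'=I+O(\sigma)$. For small $\delta$, the matrix $H$ thus has a bounded inverse, and $x_p=H^{-1}p+O(\sigma)$.

Let $p\in\{0,\pm1\}^N$ have exactly one zero entry. Then $\|Hp\|_\infty\le\|p\|=1$ and $\|H^{-1}p\|_\infty\le\|x_p\|+O(\sigma)\le1+O(\sigma)$. Consider a row of $H$ or $H^{-1}$, and let $h_1\ge\dots\ge h_N$ be the moduli of its entries. We obtain $h_1+\dots+h_{N-1}\le1+O(\sigma)$, and so

$$\sum_lh_l^2\le(h_1+\dots+h_{N-1})^2-2h_1h_2+h_N^2\le1+O(\sigma)-h_1h_2 .$$

On the other hand, the squares of all entries in these $2N$ rows add up to at least $2\operatorname{tr}(HH^{-1})=2N$. Hence every row has $h_1h_2=O(\sigma)$ and $\sum_l h_l^2=1+O(\sigma)$. It follows that $h_2=O(\sigma)$ and $h_1=1+O(\sigma)$.

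Thus $H^{-1}=Q+O(\sigma)$, where each row of $Q$ is a signed unit vector. Since $HQ=I+O(\sigma)$, the matrix $Q$ is invertible for small $\delta$, and hence is a signed permutation matrix. □

## 5. Arbitrary Norms

Fix a control system and a dimension $N\ge n+4$. All constants below are computable from $N$ and the matrices $T_k$. They do not depend on the $r_k$.

**5.1. A Norm Storing the Value Function.** Put $b_q:=\mathbf 1_{n+1}+\mathbf 1_q\in\mathbb Z^N$ for $1\le q\le n$, and $b(z):=\sum_qz_qb_q$ for $z\in\Delta$. Then

$$b(z)_i-b(z)_j=z_i+\dots+z_{j-1}\qquad(1\le i<j\le n+1).\tag{5.1}$$

Choose $\gamma\in\mathbb Q^N$ with $\frac1{N-1}>\gamma_1>\dots>\gamma_N>\frac1N$. Choose a rational $\varepsilon>0$ such that these inequalities survive when each entry changes by at most $2\varepsilon$. Define

$$\gamma^w:=\gamma+\varepsilon\sum_{q=1}^nc^w_q(e_q-e_{q+1}),\qquad \|y\|_*:=\max\Big\{\|y\|_\infty,\ \sup_w\sum_i\gamma_i^w|y|_{(i)}\Big\},$$

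where $|y|_{(1)}\ge\dots\ge|y|_{(N)}$ are the moduli of the entries of $y$. Each $\gamma^w$ is positive and decreasing, so $\|\cdot\|_*$ is a model norm. Call the resulting space $X_*$.

Choose an integer $L$ with $L\sum_i\gamma_i\ge L+1$. Put $o:=\mathbf 1_{n+1}-L\mathbf 1$, and let $\ell$ be the row vector with entries $\ell_q:=\gamma\cdot(b_q-o)$. The vector $b(z)-o=L\mathbf 1+\sum_q z_q\mathbf 1_q$ is positive and nonincreasing, with largest entry $L+1$. Its scalar product with $\gamma^w$ is $\ell z+\varepsilon c^wz\ge L+1$. Therefore

$$\|b(z)-o\|_*=G(z):=\ell z+\varepsilon v(z).\tag{5.2}$$

With $\tilde r_k:=\ell-\frac12\ell T_k+\varepsilon r_k$, equation (3.1) becomes

$$G(z)=\max_k\big(\tilde r_kz+\tfrac12G(T_kz)\big).\tag{5.3}$$

**5.2. Test Points.** For a signed unit vector $u$, write $\zeta\succ_u\zeta'$ if $u\cdot(\zeta-\zeta')=\|\zeta-\zeta'\|_\infty$. This *condition* is a finite system of linear inequalities.

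For each letter $k$, we express the map $T_k$ by conditions on unknowns in $\mathbb R^N$, called *test points*. Each test point has a set of *vertices* of one of three kinds.

* A *state* has the vertices $b_1,\dots,b_n$. A *port* of a state $\zeta$ is a pair $1\le i<j\le n+1$, and its content is $\zeta_i-\zeta_j$.
* A *register* has the vertices $g_0,g_1$, where $g_y:=(1+y)e_{n+2}+e_{n+3}$. The point $g_y$ has content $y$.
* A *wire* for the port $(i,j)$ has the vertices $h_0,h_1$, where $h_y:=(y-1)(e_i+e_{n+2})-e_j-e_{n+3}$.

*Confinement.* Let $\zeta$ be a test point with vertex set $D$. For all coordinates $i\ne j$ and signs $\alpha,\beta$, choose $q^0\in D$ minimizing $\alpha q_i-\beta q_j$, and impose

$$\zeta\succ_{\alpha e_i}q^0-2\alpha e_i-2\beta e_j.\tag{5.4}$$

*Connection.* To connect the port $(i,j)$ of a state $\zeta$ to a register $\vartheta$, introduce a new wire $\tau$ and impose

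$$\zeta\succ_{e_i}\tau,\qquad\zeta\succ_{e_j}\tau,\qquad\vartheta\succ_{e_{n+2}}\tau,\qquad\vartheta\succ_{e_{n+3}}\tau.\tag{5.5}$$

*Arithmetic.* Let $m$ be a common denominator of the entries of $T_k$. Introduce registers for the numbers $jz_q/m$, $0\le j\le m$, and for the partial sums in each row of $T_kz$. For $z\in\Delta$ these numbers lie in $[0,1]$. They are determined from $z$ by finitely many equations of the form $y+y'=y''$.

For each equation, introduce a state whose ports $(1,2)$, $(2,3)$, $(1,3)$ are connected to the registers for $y,y',y''$. Finally introduce two states $\xi,\eta$, and connect their ports $(q,q+1)$ to the registers for $z_q$ and $(T_kz)_q$, respectively.

**Lemma 5.1.** (a) *Every solution of these conditions has $\xi=b(z)$ and $\eta=b(T_kz)$ for some $z\in\Delta$.*

(b) *Let $z\in\Delta$. Each test point can be given a distribution on its vertices, namely $z$ for $\xi$ and $T_kz$ for $\eta$, with the following property. For each condition $\zeta\succ_u\zeta'$, the two distributions have a coupling supported on regular pairs $(p,q)$ with $p\succ_uq$. Here a constant vector carries its point mass. In particular, the barycentres solve the conditions.*

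*Proof.* (a) Condition (5.4) implies $\alpha\zeta_i-\beta\zeta_j\ge\min_{q\in D}(\alpha q_i-\beta q_j)$. Coordinates $n+3$ and $n+4$ are constant on $D$. Adding two such inequalities therefore confines each $\zeta_i$ to its range on $D$. We also obtain $\zeta_1\ge\dots\ge\zeta_{n+1}$ for a state, and $\zeta_i=\zeta_{n+2}$ for a wire with port $(i,j)$. So every test point lies in the convex hull of its vertices.

If $\tau=h_y$, then (5.5) forces both the port and the register to have content $y$. By (5.1), all the equations $y+y'=y''$ hold, and the claim follows.

(b) Give a register of intended content $y$, and each of its wires, the distribution $(1-y,y)$. Give the state of an equation the distribution $(y,y',1-y-y',0,\dots,0)$.

Each vertex set has $\rho$-diameter 1. Hence every vertex satisfies (5.4), by the choice of $q^0$. The difference involved has at most $n+1$ nonzero entries, so the pair is regular.

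For (5.5), couple $g_y$ with $h_y$, and couple $b_q$ with $h_y$ for $y=(b_q)_i-(b_q)_j\in\{0,1\}$. The marginals are correct by (5.1). The entries $i$ and $j$ of $b_q-h_y$ both equal $(b_q)_j+1\ge2$. The entries $n+2$ and $n+3$ of $g_y-h_y$ both equal 2. In both vectors, all other entries have modulus at most 2 and the last entry is zero. □

**5.3. Blocks.** Choose an even $R\ge N+3$ such that $o$, all vertices, and all constant vectors in (5.4) have $\ell_1$-norm at most $R-3$.

A *block of type $k$* has one facility for each $p\in P$ and one for each test point belonging to $k$. Let $\Pi_k$ be the sum, over all its conditions $\zeta\succ_u\zeta'$, of

$$d(x_{Ru},x_\zeta)+d(x_\zeta,x_{\zeta'})+d(x_{\zeta'},x_{-Ru})-d(x_{Ru},x_{-Ru})\ \ge 0.\tag{5.6}$$

Here a constant vector stands for the corresponding facility of the frame. A *block of type $*$* consists of a frame alone. Define

$$\begin{aligned}
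\Theta_k&:=d(x_\xi,x_o)-\tfrac12d(x_\eta,x_o)-\sum_{q=1}^n\tilde r_{kq}\big(d(x_\xi,x_{Re_{q+1}})-d(x_\xi,x_{Re_q})\big),\\
\Phi_k&:=\Theta_k+M_1\Pi_k+M_2\sigma,\\
\Phi_*&:=d(x_{b_1},x_o)-\ell_1\lambda+M_3\sigma .
\end{aligned}$$

The *cost* of a block is $\Gamma\lambda+2\Phi_k$ for type $k$, and $\Gamma\lambda+\Phi_*$ for type $*$. These are linear combinations of distances, and their coefficients do not involve the function $v$.

**Lemma 5.2.** *One can compute positive integers $M_1,M_2,M_3$ and $\Gamma>\varepsilon$ with the following properties.*

(a) *In $X_*$, every family satisfies $\Phi_k\ge0$ for every $k$. The standard frame has $\Phi_*=\varepsilon\nu$.*

(b) *Every frame in every normed space extends, for some $k$, to a block of type $k$ with $2\Phi_k\le\Phi_*-\varepsilon\nu\lambda$.*

(c) *In every metric space, the cost of a block is at least a fixed positive multiple of its diameter.*

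*Proof.* The four constants are chosen in the order listed. Each only has to be large relative to its predecessors.

(a) The value of $\Phi_*$ follows from (5.2). For $\Phi_k$, assume first that the frame is standard. If the test points solve the conditions, then Lemma 5.1(a) and (5.1)–(5.3) give

$$\Theta_k=G(z)-\tfrac12G(T_kz)-\tilde r_kz\ge0 .$$

For arbitrary test points, (5.6) is at least $\|x_\zeta-x_{\zeta'}\|_\infty-u\cdot(x_\zeta-x_{\zeta'})$. So no linear inequality in the conditions is violated by more than $\Pi_k$.

Hoffman's theorem [9] states that the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. The constant is computable for rational systems [17, Theorem 10.5]. Thus the test points lie within $O(\Pi_k)$ of a solution. Since $\Theta_k$ is Lipschitz, $\Theta_k+M_1\Pi_k\ge0$ for large $M_1$.

By homogeneity, continuity and the symmetries of $X_*$, this inequality holds for every frame $x_p=x_0+\lambda Qp$ with $\lambda\ge0$ and $Q$ a signed permutation matrix. It involves only test points and points of $P_0$. Lemma 4.2 therefore gives $\Theta_k+M_1\Pi_k\ge-O(\sigma)$ for all frames, and a large $M_2$ yields $\Phi_k\ge0$.

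(b) For $z\in\Delta$ put

$$U(z):=\Big\|\sum_qz_qx_{b_q}-x_o\Big\|-\lambda G(z).$$

Let $z$ minimize $U$, and let $k$ attain the maximum in (5.3) at $z$. Place each test point at the mean of the points $x_p$, where $p$ is distributed as in Lemma 5.1(b).

The expression (5.6) is convex in $(x_\zeta,x_{\zeta'})$. By Lemma 4.1, it is $O(\sigma)$ at every pair $(x_p,x_q)$ in the support of the coupling. Hence $\Pi_k=O(\sigma)$.

Convexity also gives $\|x_\xi-x_{\pm Re_q}\|\le\lambda(R\mp b(z)_q)+O(\sigma)$. The two left sides add up to at least $2R\lambda-O(\sigma)$, so both are equalities up to $O(\sigma)$. By (5.1), the sum in $\Theta_k$ therefore equals $\lambda\tilde r_kz+O(\sigma)$. Using the choices of $k$ and $z$, we get

$$\Phi_k=U(z)-\tfrac12U(T_kz)+O(\sigma)\le\tfrac12U(z)+O(\sigma)\le\tfrac12U(e_1)+O(\sigma).$$

As $U(e_1)=\Phi_*-\varepsilon\nu\lambda-M_3\sigma$, the claim holds for large $M_3$.

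(c) Every test point occurs in some term (5.6). By Lemma 4.1, a block of type $k$ thus has diameter $O(\lambda+\sigma+\Pi_k)$. The same bound holds for $|\Theta_k|$, with constants independent of $M_1$ and $M_2$. For large $M_1,M_2,\Gamma$, the cost is consequently at least $\lambda+\sigma+\Pi_k$. A block of type $*$ costs at least $\lambda+\sigma$ if $\Gamma\ge\ell_1+1$. □

**5.4. The Reduction.** Take $N$ blocks of each type $k\in K$ and one block of type $*$. Arrange them in a chain with the block of type $*$ in the interior. Identify the facility $e_1$ of each block with the facility $0$ of the next.

The two ends of the chain are the existing facilities, and $\Psi$ is the sum of the block costs. This network is coercive by Lemma 5.2(c). Let $s,t$ be the facilities $0,e_1$ of the block of type $*$.

**Proposition 5.3.** *For the class of all norms on $\mathbb R^N$, the pair $s,t$ is necessary if and only if $\nu>0$, and safe if and only if $\nu\ge0$.*

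*Proof.* Consider any norm and any family $x$. By Lemma 5.2(b), the block of type $*$ can be converted into a block of some type $k$ with the same ends. Its new cost is at most its old cost minus $\varepsilon\nu\|x_s-x_t\|$.

There are now $N+1$ blocks of type $k$. Let $y_0,\dots,y_N\in\mathbb R^N$ be their displacements $x_{e_1}-x_0$, and let $\psi_0,\dots,\psi_N\ge0$ be their costs. The linear program

$$\min\Big\{\sum_i\mu_i\psi_i:\ \sum_i\mu_iy_i=\sum_iy_i,\ \mu\ge0\Big\}$$

has the feasible point $\mu=\mathbf 1$, and has an optimal basic solution with at most $N$ nonzero entries.

Dilate these blocks by the optimal factors $\mu_i$, and discard one whose factor is zero. Reinsert the block of type $*$, collapsed to a point, and translate all blocks so that they form a chain again. Costs are positively homogeneous and translation invariant, and the total displacement is unchanged. We obtain a family $\hat x$ with the same existing locations and with

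$$\hat x_s=\hat x_t,\qquad\Psi(\hat x)\le\Psi(x)-\varepsilon\nu\|x_s-x_t\| .$$

Hence the pair is safe if $\nu\ge0$, and necessary if $\nu>0$.

Now let $\nu\le0$. In $X_*$, place the ends of the chain at $0$ and $e_1$. By Lemma 5.2(a) and (b), a block of type $k$ costs at least $\Gamma$ times its scale, and the block of type $*$ costs at least $\Gamma+\varepsilon\nu>0$ times its scale. The scales add up to at least 1, so $\Psi\ge\Gamma+\varepsilon\nu$.

Equality holds when the block of type $*$ is the standard frame and all other blocks are collapsed. Thus the pair is not necessary. Every family with $x_s=x_t$ costs at least $\Gamma$, so the pair is not safe if $\nu<0$. □

**Theorem 5.4.** *Fix $N\ge17$. There is no complete test for the class of all norms on $\mathbb R^N$, even on coercive networks with two existing facilities. Moreover, no algorithm stops on exactly the safe pairs of these networks.*

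*Proof.* Apply Lemma 3.2 to a recursively inseparable pair of recursively enumerable sets $S_+,S_-$. Since $n=13$, Proposition 5.3 applies. A complete test would accept the networks obtained from $S_+$ and reject those obtained from $S_-$, and so would separate the two sets. Furthermore, the pair is safe exactly if $i\notin S_-$, and the complement of $S_-$ is not recursively enumerable. □

**Remark 5.5.** If a norm is changed by factors between $1-\delta$ and $1+\delta$, a coercive objective changes by a factor $1+O(\delta)$. The strict gap for $\nu<0$ therefore persists near $X_*$. Hence Theorem 5.4 also holds for every dense class of norms on $\mathbb R^N$, such as the polyhedral norms or the smooth, strictly convex norms.

**5.5. Unbounded Dimension and Fixed Graphs.** The chain uses the bound on the dimension. Without such a bound, we obtain the result for networks that need not be coercive.

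**Theorem 5.6.** (a) *It is undecidable, given rational linear combinations $\Phi,\Phi'$ of distances, whether every normed space in which $\Phi\ge0$ holds for all families also satisfies $\Phi'\ge0$ for all families.*

(b) *There is no complete test for the class of all normed spaces on arbitrary networks.*

*Proof.* (a) Let $\Phi=\sum_k\Phi_k$ on disjoint sets of facilities, and let $\Phi'=\Phi_*$. Validity of $\Phi\ge0$ is equivalent to validity of every $\Phi_k\ge0$. By Lemma 5.2(b), it implies $\Phi_*\ge\varepsilon\nu\lambda$. So the implication holds if $\nu\ge0$. If $\nu<0$, it fails in $X_*$ by Lemma 5.2(a). Now use Lemma 3.2.

(b) Join the ends $s,t$ of a block of type $*$ to existing facilities $a,a'$ by edges of weight $\Gamma$. For each $k$, add a copy of $\Phi_k$ whose facility $0$ is $a$ and whose other facilities are new.

If an instance has an optimal solution, then every $\Phi_k\ge0$ is valid in its space. Otherwise, translating and dilating a violating family would drive $\Psi$ to $-\infty$. Thus $\Psi\ge\Gamma\|x_a-x_{a'}\|+\varepsilon\nu\|x_s-x_t\|$, whereas placing all new facilities at $x_a$ costs $\Gamma\|x_a-x_{a'}\|$. So the pair is necessary if $\nu>0$.

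If $\nu<0$, the last part of the proof of Proposition 5.3 shows that the pair is not safe. Conclude as in Theorem 5.4. □

Necessity is undecidable even on a single graph with one varying parameter.

**Theorem 5.7.** *Let $\theta^*\in(0,1)$ be a real number such that the set of rationals below it is recursively enumerable. There are a dimension $N$, a set of facilities with a pair $s,t$, and rational weight vectors $\omega,\omega'$ with the following property. For every rational $\theta\in[0,1]$, the network with weights $\omega+\theta\omega'$ is coercive, and the pair is necessary for the norms on $\mathbb R^N$ if and only if $\theta<\theta^*$.*

*Proof.* Every recursively enumerable set is Diophantine [14]. Hence there is an integer polynomial $D(y_1,\dots,y_l)$ such that $(y_1,y_2)\in\mathbb N^2$ extends to a zero in $\mathbb N^l$ exactly if $y_1/(y_2+1)<\theta^*$. The polynomial

$$y_1-\theta(y_2+1)-y_1D(y)^2$$

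takes a positive value on $\mathbb N^l$ if and only if $\theta<\theta^*$.

Proceed as in the first part of Lemma 3.2. Start at $y=0$, and use one letter for incrementing each variable. These letters act linearly on the monomials of bounded degree, and we scale them to meet the bound of Lemma 3.1. Use the displayed polynomial as the reward of the stop letter.

Lemma 3.1, with one $\kappa$ for all $\theta$, gives fixed matrices $T_k$ and vectors $r_k$ affine in $\theta$, such that $\nu>0$ exactly if $\theta<\theta^*$. In the network of § 5.4, only the coefficients $\tilde r_k$ depend on $\theta$, and they do so affinely. Proposition 5.3 completes the proof. □

For example, $\theta^*$ may be the noncomputable number $\sum_{i\in S}4^{-i}$, where $S\subseteq\{1,2,\dots\}$ is the halting set.

**5.6. Former Results.** Sufficient conditions involving only the weights were given by Juel and Love [11], by Lefebvre, Michelot and Plastria [12], and, for weights of both signs, by Fliege [6, 7]. Michelot and Plastria [15] proved NP-completeness of finding one particular certificate, an attraction tree. The results above concern the coincidence itself, whatever certificate is used. The NP-membership argument in Theorem 2.1 follows the duality argument of Carbonnel, Romero and Živný [3] for valued structures.

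The closest undecidability result is due to Solovay, Arthan and Harrison [18, Theorem 47]. They showed that implication between universal sentences about normed spaces is undecidable in each dimension at least 2. Arthan [1] extended this to the additive language. Those sentences use vector addition and Boolean connectives, neither of which is available in a location objective. Theorem 5.6(a) needs just one linear inequality between distances on each side, although our construction requires a higher dimension.

Section 3 adapts known techniques. Undecidability for discounted unobserved control systems is due to Madani, Hanks and Condon [13], the passage to stochastic matrices to Turakainen [19], and the encoding of infinite correspondences by contractions to Dube [4]. Metrics determined by their tight triples were studied by Avis [2]. The simulation of linear equations by equalities of marginals in § 5.2 resembles the construction of Průša and Werner [16].

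**5.7. Conclusions.** With weights of both signs, a complete test for all metrics exists, but it cannot run in polynomial time unless P = NP. Knowing that the distance comes from a norm on $\mathbb R^N$, $N\ge17$, makes further reductions valid, and no algorithm finds all of them.

Our networks are very large, and the theorems do not restrict tests designed for one given norm. We leave open the dimensions $2\le N\le16$, and whether coercive networks admit a complete test for the class of all normed spaces.
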